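# Sharp accuracy and complexity bounds for restarted line search methods with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berahas, O'Neill and Royer showed that a relaxed Armijo line search keeps complexity guarantees under noise if directions that fail a restart test are replaced by the negative gradient. Their guarantees deteriorate with the ratio $\omega=\kappa/\sigma$ of the two parameters of the test. We determine how far this dependence can be improved, for the scale-invariant form of the test, step halving, and bounded errors $\epsilon_f,\epsilon_g$ in function values and gradients. On smooth nonconvex problems with arbitrary directions, the attainable gradient norm is of order $\omega(\epsilon_g+\sqrt{\epsilon_f})$, and reaching a larger tolerance $\epsilon$ takes of order $\omega^2\epsilon^{-2}$ iterations. For the PRP+ conjugate gradient method these orders become $\epsilon_g+\sqrt{\omega\epsilon_f}$ and $\omega\epsilon^{-2}$, provided the line searches terminate. For L-BFGS with a fixed memory of at least two and a fixed skipping threshold $\tau\le1/2$, they become $\kappa(\epsilon_g+\sqrt{\epsilon_f})$ and $\kappa^2\epsilon^{-2}$. All six orders are attained in dimension at most three when $\sigma\le1/8$ and $\kappa\ge16$. We also give strongly convex examples, for $\tau\le10^{-4}$ and with a condition number depending only on $\tau$. On these, without restarts, L-BFGS amplifies gradient errors by a factor exponential in its memory, and BFGS with the same skipping rule stalls at a gradient norm of order at least $\epsilon_g^{0.34}$.

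## 1 Introduction

Nonlinear conjugate gradient and quasi-Newton directions are hard to analyze when functions and gradients are noisy. Berahas, O'Neill and Royer [3] address this with a test on each direction, extending the noiseless approach of [6]. In its scale-invariant form, the test keeps a direction $d$ only if $g^Td<-\sigma\|g\|^2$ and $\|d\|<\kappa\|g\|$, where $g$ is the gradient estimate. Together with a relaxed Armijo condition [1, 2], this yields an accuracy guarantee and an iteration bound for every direction rule.

The guarantees and the experiments of [3] pull in opposite directions. The bounds grow with $\omega=\kappa/\sigma$, whereas good performance, especially for L-BFGS, requires rare restarts. The experiments use $\sigma=1/\kappa$ with $\kappa$ as large as $10^6$. It is therefore natural to ask how much of the dependence on $\omega$ is real for the two methods tested there.

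In this work, we answer that question. By the *noise floor* we mean the smallest gradient norm that a method is guaranteed to reach. With $\Delta$ denoting the initial optimality gap, the worst-case orders are as follows.

| Directions | Noise floor | Iterations to reach $\Vert\nabla\phi\Vert\le\epsilon$ |
|---|---|---|
| Arbitrary | $\omega(\epsilon_g+\sqrt{\epsilon_f})$ | $\omega^2\Delta\epsilon^{-2}$ |
| PRP+ conjugate gradient | $\epsilon_g+\sqrt{\omega\epsilon_f}$ | $\omega\Delta\epsilon^{-2}$ |
| L-BFGS, memory $m\ge2$ | $\kappa(\epsilon_g+\sqrt{\epsilon_f})$ | $\kappa^2\Delta\epsilon^{-2}$ |

The upper bounds in the first row are those of [3]. To our knowledge, the other upper bounds and the matching examples are new. Constants depend on the Lipschitz and Armijo constants and, for L-BFGS, on the memory and skipping threshold. The PRP+ upper bounds assume that the line searches terminate, which holds if the function errors are strictly smaller than $\epsilon_f$. The lower bounds assume $\sigma\le1/8$, $\kappa\ge16$ and a skipping threshold of at most $1/2$. Those on iterations use exact data and require $\Delta/\epsilon^2$ to exceed a multiple of $\log\kappa$.

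Thus, for $\sigma=1/\kappa$, the factors $\kappa^2$ and $\kappa^4$ of [3] improve to $\kappa$ and $\kappa^2$ for both methods, and no further. The two methods differ in one respect: the restart parameters amplify gradient errors for L-BFGS, but not for PRP+. We also show that strong convexity does not prevent this amplification when the skipping threshold is small and $\sigma$ is smaller still.

The order $\epsilon^{-2}$ is known to be sharp for steepest descent [5] and for general first-order methods [4]. Those results involve neither noise nor restart parameters. Nonconvergence with exact data on nonconvex functions is known for the Polak–Ribière–Polyak method [12] and for BFGS-type methods [7, 8]. From [5, 7, 12] we take the strategy of prescribing the iterates first and building the function afterwards. Our PRP+ upper bound quantifies the classical observation that a short step makes the conjugacy parameter small [9], and our L-BFGS upper bounds use standard eigenvalue estimates [10, 11]. Under noise, BFGS has been analyzed with lengthened differencing intervals [13, 15]. Skipping updates is mentioned in [15] as an alternative but is not analyzed there.

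Section 2 recalls the algorithm and its two instances. Section 3 proves the upper bounds, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2 Problem and algorithm

We minimize $\phi:\mathbb R^n\to\mathbb R$ using estimates $f$ of $\phi$ and $g_k$ of $\nabla\phi(x_k)$. For $\epsilon>0$, let $K_\epsilon$ be the first index $k$ with $\|\nabla\phi(x_k)\|\le\epsilon$. We set $K_\epsilon=\infty$ if no such iterate is produced.

### 2.1 Algorithmic framework

The following is Algorithm 1 of [3] with restart exponent $p=1$ and backtracking factor $1/2$. We write $\sigma,\kappa$ for the parameters $\sigma_{\rm d},\kappa_{\rm d}$ of [3].

**Algorithm 1.** Given $x_0$, $\eta\in(0,\frac12]$, $\sigma\in(0,1]$, $\kappa\ge1$ and $\epsilon_f\ge0$, set $d_0=-g_0$. For $k=0,1,\dots$:

1. Let $\alpha_k$ be the largest of $1,\frac12,\frac14,\dots$ such that
$$f(x_k+\alpha_kd_k)<f(x_k)+\eta\alpha_kg_k^Td_k+2\epsilon_f.\tag{2.1}$$
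2. Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$. Obtain $g_{k+1}$, set $y_k=g_{k+1}-g_k$, and form a direction $d_{k+1}$.
3. Restart, that is, replace $d_{k+1}$ by $-g_{k+1}$, if
$$g_{k+1}^Td_{k+1}\ge-\sigma\|g_{k+1}\|^2\quad\text{or}\quad\|d_{k+1}\|\ge\kappa\|g_{k+1}\|.\tag{2.2}$$

Where stated, we also allow $\sigma=0$ and $\kappa=\infty$. Together these give the non-restarted baselines of [3].

### 2.2 Algorithmic instances

**Nonlinear conjugate gradient (NLCGr).** This method uses the PRP+ formula
$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad\beta_{k+1}=\max\{0,\ g_{k+1}^Ty_k/\|g_k\|^2\}.$$

**Quasi-Newton method (LBFGSr).** Fix $\tau\in(0,1)$. A pair $(s,y)$ is stored if $s^Ty\ge\tau\|s\|\|y\|$ and is skipped otherwise. A pair with $y=0$, for which the update is undefined, is also skipped. As in [3], restarts do not clear the memory.

The direction is $d_k=-H_kg_k$, where $H_k$ is obtained from $\gamma I$ by applying
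$$H^+=V^THV+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty},$$
for the last $m\ge1$ stored pairs. Our results hold both for $\gamma=1$ and for the usual choice $\gamma=s^Ty/\|y\|^2$, computed from the latest stored pair. The case $m=\infty$, $\gamma=1$ is BFGS. We use the standard facts
$$(H^+)^{-1}\preceq H^{-1}+\frac{yy^T}{s^Ty},\qquad\|V\|\le\frac{\|s\|\|y\|}{s^Ty},\qquad\det H^+=\frac{s^TH^{-1}s}{s^Ty}\det H.\tag{2.3}$$

Both instances are scale invariant. Replacing $\phi$ by $G^2\phi(\cdot/G)$ and $(\epsilon_f,\epsilon_g)$ by $(G^2\epsilon_f,G\epsilon_g)$ multiplies iterates and gradients by $G$. It leaves Lipschitz and strong convexity constants unchanged.

## 3 Complexity analysis

### 3.1 Assumptions and decrease guarantees

**Assumption 3.1.** The gradient of $\phi$ is $L$-Lipschitz with $L\ge1$, and $\Delta:=\phi(x_0)-\inf\phi<\infty$.

**Assumption 3.2.** For all $x$ and $k$, $|f(x)-\phi(x)|\le\epsilon_f$ and $\|g_k-\nabla\phi(x_k)\|\le\epsilon_g$.

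These assumptions are in force throughout. The model of [3] also allows a relative gradient error, so our examples are admissible there.

Two consequences are immediate. A step that satisfies the strict Armijo inequality for $\phi$, without the term $2\epsilon_f$, passes (2.1) whatever the function errors are. Conversely, every accepted step satisfies
$$\phi(x_k)-\phi(x_{k+1})>\eta|g_k^Ts_k|-4\epsilon_f.\tag{3.1}$$

For $\chi\in(0,1]$, call $d_k$ *$\chi$-regular* if $g_k^Td_k\le-\chi\|g_k\|\|d_k\|$ and $\|d_k\|\ge\chi\|g_k\|$. The next two lemmas are the argument of [3], stated in these terms.

**Lemma 3.1.** *Suppose that $d_k$ is $\chi$-regular, $g_k\ne0$ and $\chi\|g_k\|\ge4\epsilon_g$. Then the line search terminates, and*
$$\|s_k\|\ge\frac{\chi\|g_k\|}{4L},\qquad|g_k^Ts_k|\ge\frac{\chi^2\|g_k\|^2}{4L}.$$

**Proof.** If a step size $\alpha$ is rejected, then
$$\eta\alpha g_k^Td_k\le\phi(x_k+\alpha d_k)-\phi(x_k)\le\alpha g_k^Td_k+\alpha\epsilon_g\|d_k\|+\tfrac L2\alpha^2\|d_k\|^2.$$
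Since $\eta\le\frac12$, this gives $\alpha\|d_k\|\ge\chi\|g_k\|/(2L)$. The accepted step size is either $1$ or half of a rejected one, and both bounds follow. ∎

**Lemma 3.2.** *Suppose that $\chi\epsilon\ge\max\{16\epsilon_g,12\sqrt{L\epsilon_f/\eta}\}$ and that $d_k$ is $\chi$-regular for all $k<K_\epsilon$. Then $K_\epsilon\le32L\Delta/(\eta\chi^2\epsilon^2)$.*

**Proof.** For $k<K_\epsilon$ we have $\|g_k\|\ge\epsilon/2$. By Lemma 3.1 and (3.1), each such iteration lowers $\phi$ by at least $\eta\chi^2\epsilon^2/(16L)-4\epsilon_f\ge\eta\chi^2\epsilon^2/(32L)$. ∎

Every direction of Algorithm 1 is $(1/\omega)$-regular. Lemma 3.2 therefore gives the upper bounds in the first row of the table.

### 3.2 Main results

**Theorem 3.1.** *Suppose that the line searches of NLCGr terminate at all iterations $k<K_\epsilon$. If $\epsilon\ge\max\{24\epsilon_g,\ 76\sqrt{\omega L\epsilon_f/\eta}\}$, then*
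$$K_\epsilon\le\frac{1440\,\omega L\Delta}{\eta\epsilon^2}.$$

**Proof.** Fix a finite $K\le K_\epsilon$ and put $\bar\epsilon=\epsilon/2$, so that $\|g_k\|\ge\bar\epsilon\ge12\epsilon_g$ for $k<K$. Define
$$E_k=\frac{\|d_k+g_k\|}{\|g_k\|},\qquad r_k=\frac{\|y_k\|}{\|g_k\|}.$$
Then $E_0=0$ and $E_k\le2\kappa$. Since $\beta_{k+1}\le r_k\|g_{k+1}\|/\|g_k\|$, we have, with or without a restart,
$$E_{k+1}\le r_k(1+E_k).\tag{3.2}$$

Call iteration $k$ *good* if $E_k\le\frac12$, and *bad* otherwise. A good direction is $\frac13$-regular, so Lemma 3.1 gives
$$|g_k^Ts_k|\ge\frac{\bar\epsilon^2}{36L}.\tag{3.3}$$
At any iteration, $L\|s_k\|\ge\|y_k\|-2\epsilon_g\ge(r_k-\frac16)\|g_k\|$. Since $d_k$ is $(1/\omega)$-regular,
$$|g_k^Ts_k|\ge\frac{\bar\epsilon^2}{\omega L}\left(r_k-\tfrac16\right)_+.\tag{3.4}$$

Split $\{0,\dots,K-1\}$ into blocks, each made of one good iteration followed by $J\ge0$ bad ones. Suppose that $J\ge1$. For the first $J-1$ bad iterations of the block, (3.2) gives $3r_k\ge E_{k+1}/E_k$. We sum the inequality $3r_k\ge1+\ln(3r_k)$ over these iterations. The logarithms telescope, and $\frac12<E_k\le2\kappa$ at bad iterations, so
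$$3\sum r_k\ge J-1-\ln(4\kappa).$$
Because $2+2\ln(4\kappa)\le5\kappa\le5\omega$, it follows that
$$\sum\left(r_k-\tfrac16\right)_+\ge\tfrac16(J+1-5\omega)_+.$$
This also holds for $J=0$, with an empty sum. By (3.3) and (3.4), the sum of $|g_k^Ts_k|$ over the block is at least
$$\frac{\bar\epsilon^2}{36L}+\frac{\bar\epsilon^2}{6\omega L}(J+1-5\omega)_+\ge\frac{(J+1)\bar\epsilon^2}{180\,\omega L}.$$
Summing (3.1) over all blocks yields
$$\Delta\ge K\left(\frac{\eta\epsilon^2}{720\,\omega L}-4\epsilon_f\right)\ge\frac{K\eta\epsilon^2}{1440\,\omega L}.\qquad∎$$

**Remark 3.1.** In the range covered by Theorem 3.1, $d_k$ may be an ascent direction for $\phi$, which is why termination is assumed. It is automatic if $|f(x_k)-\phi(x_k)|<\epsilon_f$, because (2.1) then holds for all small step sizes. It is also automatic when $\epsilon_g=0$, by Lemma 3.1.

**Theorem 3.2.** *Consider LBFGSr with $m<\infty$ and $\sigma\ge0$, and let $\lambda=\tau/(2L(m+1))$.*

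*(a) If $\kappa<\infty$ and $\epsilon\ge(\kappa/\lambda)\max\{16\epsilon_g,12\sqrt{L\epsilon_f/\eta}\}$, then $K_\epsilon\le32\kappa^2L\Delta/(\eta\lambda^2\epsilon^2)$.*

*(b) If $\phi$ is $\mu$-strongly convex and $\kappa\le\infty$, there is a constant $C=C(\mu,L,\tau,\eta)$ such that $K_\epsilon<\infty$ whenever $\epsilon\ge Cm\min\{\kappa,\tau^{-m}\}(\epsilon_g+\sqrt{\epsilon_f})$.*

**Proof.** (a) Let $\chi=\lambda/\kappa$. We show by induction on $k<K_\epsilon$ that $d_k$ is $\chi$-regular and $\|s_k\|\ge2\epsilon_g/L$.

By the induction hypothesis, every earlier pair has $\|y\|\le L\|s\|+2\epsilon_g\le2L\|s\|$. Every stored pair therefore has $\|y\|^2/s^Ty\le2L/\tau$, and also $1/\gamma\le2L/\tau$. By (2.3), $H_k\succeq\lambda I$. With or without a restart, we obtain $g_k^Td_k\le-\lambda\|g_k\|^2$ and $\|d_k\|\le\kappa\|g_k\|$, so $d_k$ is $\chi$-regular. Lemma 3.1 gives $\|s_k\|\ge\chi\epsilon/(8L)\ge2\epsilon_g/L$, which completes the induction. Now apply Lemma 3.2.

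(b) We repeat the induction with the stronger hypothesis $\|s_k\|\ge4\epsilon_g/\mu$. Stored pairs then also satisfy $\|y\|\ge\mu\|s\|/2$. Hence $\gamma\le\max\{1,2/\mu\}$, $\|s\|^2/s^Ty\le2/(\tau\mu)$ and $\|V\|\le1/\tau$. It follows that $\|H_k\|\le M:=C_1\tau^{-2m}$, with $C_1$ depending only on $\mu$ and $\tau$.

The cosine of the angle between $g_k$ and $H_kg_k$ is at least $\sqrt{\lambda/M}$. Combining this with the bounds in (a), $d_k$ is $\chi$-regular for
$$\chi=\frac1{C_2m\min\{\kappa,\tau^{-m}\}},\qquad C_2=C_2(\mu,L,\tau).$$
For $C$ large enough, $\chi\epsilon/(8L)\ge4\epsilon_g/\mu$, which closes the induction, and Lemma 3.2 applies. ∎

## 4 Worst-case examples

### 4.1 Setup

In the nonconvex examples, the iterates advance steadily along one axis. The difficulty is that rejected trial points then lie on or near the future path. The following step pattern keeps them away from future iterates.

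**Lemma 4.1.** *Let $(\ell_k)$ repeat the pattern $8,1,8,1,8,2,8,2,8,2$. No sum of two or more consecutive terms is a power of two.*

**Proof.** Such a sum is at least $9$, so if it were a power of two it would be divisible by $16$. The pattern has total $48$, and its partial sums $0,8,9,17,18,26,28,36,38,46$ are distinct modulo $16$. A sum of consecutive terms that is divisible by $16$ is thus divisible by $48$. ∎

A *script* for a direction rule is a sequence $(g_k,d_k)$ with an index $k_0\ge1$ and the following property. If the algorithm receives the estimates $g_k$ and takes unit steps for $k<k_0$, then it produces the directions $d_k$, whatever the later step sizes are.

We use scripts with $\frac12\le\|g_k\|\le3$. We further require a unit vector $e$, a vector $b$, and numbers $Z\ge2$, $t\in(0,9]$ and $\Theta\in[t/Z,1]$ such that
$$\tfrac14\le e^Td_k\le2Z,\qquad|g_k^Td_k|\le9,\qquad|b^Td_k|\le9\qquad(k<k_0),\tag{4.1}$$
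$$e^Td_k=Z,\qquad g_k^Td_k=-t,\qquad b^Td_k=0,\qquad\|g_k-b\|=\Theta\qquad(k\ge k_0).\tag{4.2}$$

**Lemma 4.2.** *There are absolute constants $L_0,C_0$ with the following property. Given such a script, put $\xi=\Theta t/Z$. Each statement below holds for some function $\phi$ that is bounded below and has an $L_0$-Lipschitz gradient.*

*(a) Given $K$, and with $\epsilon_f=\epsilon_g=0$, we have $\Delta\le C_0k_0+K\xi$ and $\nabla\phi(x_k)=g_k$ for $k\le K$.*

*(b) With $\epsilon_f=\xi$ in (2.1) and exact values and gradients, we have $\nabla\phi(x_k)=g_k$ for all $k$.*

*(c) Suppose that $(g_k,d_k)$ is constant for $k\ge k_0$, and let $\epsilon_g=\Theta$. For any $\epsilon_f$ and any admissible $f$, we have $\nabla\phi(x_k)=g_k$ for $k<k_0$, and $\nabla\phi(x_k)=b$ at all later iterates.*

**Proof.** Choose $\delta=2^{-j}Z\in(\Theta/16,\Theta/8]$ with $j$ an integer. Define points $x_k$ using the step sizes $\alpha_k=1$ for $k<k_0$ and $\alpha_k=\ell_k\delta/Z$ for $k\ge k_0$. These step sizes are powers of two not exceeding $1$, and $\alpha_kt\le\xi$ for $k\ge k_0$.

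Put $w=2\Theta^2$ and $q=b-\nu e$. Here $\nu=(\eta t+\min\{w,t/2\})/Z$ in case (a), and $\nu=0$ otherwise. In all cases $\nu\le t/Z\le\Theta$.

Fix a smooth function $\Sigma:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$. Let $r_*$ be the minimum of $q^Tx_k$, taken over $k\le K$ in case (a) and over all $k$ otherwise. It is finite by (4.2). Let $\Xi$ be the $C^1$ function equal to $r$ for $r\ge r_*$, to $r+\frac12(r-r_*)^2$ on $[r_*-1,r_*]$, and constant below $r_*-1$. Define
$$\phi(x)=\Xi(q^Tx)+40\sum_{k<k_0}\Sigma\!\left(\frac{e^T(x-x_k)}{e^Td_k}\right)+\sum_k\Sigma\!\left(\frac{\|x-x_k\|}{\varrho_k}\right)\big((g_k-q)^T(x-x_k)-w_k\big),$$
where $(\varrho_k,w_k)=(\frac18,0)$ for $k<k_0$ and $(\varrho_k,w_k)=(\frac\delta2,w)$ for $k\ge k_0$. In case (c), omit the terms $k\ge k_0$ from the last sum.

The terms of the first sum vary on disjoint slabs of width at least $\frac1{12}$. The terms of the last sum have disjoint supports. Their Hessians are bounded by an absolute constant, because $\|g_k-q\|\le32\delta$ and $w\le512\delta^2$ for $k\ge k_0$. Hence $\nabla\phi$ is $L_0$-Lipschitz and $\phi$ is bounded below. By construction, $\nabla\phi(x_k)=g_k$ at the indices claimed.

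For $k<k_0$ we have $|q^Td_k|\le27$. The unit step therefore lowers $\phi$ by at least $13>\eta|g_k^Td_k|$, and is accepted. In case (c), the later iterates stay on the ray from $x_{k_0}$ in the direction $d_{k_0}$, whatever the step sizes are. On this ray $\nabla\phi=b$, and the estimate $g_k$ has error $\Theta$. This proves (c).

Now let $k\ge k_0$ in case (a) or (b), with $k<K$ in case (a). The step $\alpha_k$ changes $\phi$ by $-\alpha_k\nu Z$. It passes (2.1) in case (a) because $\nu Z>\eta t$, and in case (b) because $\eta\alpha_kt<2\xi$.

A larger trial step $\alpha\le1$ advances the coordinate $e^Tx$ by $\delta$ times a power of two exceeding $\ell_k$. By Lemma 4.1, the trial point is at distance at least $\delta$ from every $x_i$, so both sums vanish there. Since $\Xi(r)\ge r$, this step changes $\phi$ by at least $w-\alpha\nu Z$. That quantity is at least $-\eta\alpha t$ in case (a), and at least $2\xi$ in case (b). The step is therefore rejected.

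Finally, in case (a) we have $q^Tx_0-r_*\le27k_0+K\xi$, and the last sum is bounded by an absolute constant. This gives the bound on $\Delta$. ∎

### 4.2 Results in the nonconvex setting

**Theorem 4.1.** *Let $0<\sigma\le\frac18$, $16\le\kappa<\infty$, $\tau\le\frac12$ and $m\ge2$. Put*

- *$\Omega=\omega$ for a suitably chosen direction rule,*
- *$\Omega=\sqrt\omega$ for NLCGr,*
- *$\Omega=\kappa$ for LBFGSr.*

*There are absolute constants $c_1,C_1>0$ such that each statement below holds for some function on $\mathbb R^2$ or $\mathbb R^3$ that is bounded below and has an $L_0$-Lipschitz gradient.*

*(a) Given $\bar\Delta\ge C_1\epsilon^2\log\kappa$, and with $\epsilon_f=\epsilon_g=0$, we have $\Delta\le\bar\Delta$ and $K_\epsilon\ge c_1\Omega^2\bar\Delta/\epsilon^2$.*

*(b) Given $\epsilon_f>0$, every iterate has $\|\nabla\phi(x_k)\|\ge c_1\Omega\sqrt{\epsilon_f}$, even though values and gradients are evaluated exactly.*

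*(c) For the first rule and for LBFGSr, given $\epsilon_g>0$, there are gradient estimates for which every iterate has $\|\nabla\phi(x_k)\|\ge c_1\Omega\epsilon_g$. This holds for any $\epsilon_f$ and any admissible $f$.*

**Proof.** We give three scripts with $k_0=O(\log\kappa)$ and $\xi\le36\,\Omega^{-2}$. The first and third are eventually constant and have $\|b\|\ge1$ and $\Theta\le6/\Omega$. The theorem then follows from Lemma 4.2 by scaling, with $G=3\epsilon$ in (a), $G=\sqrt{\epsilon_f/\xi}$ in (b), and $G=\epsilon_g/\Theta$ in (c).

**Arbitrary directions.** Let $Z=\kappa/2$, $t=2\sigma$ and $k_0=1$. Take $g_0=(-1,0)$ and, for $k\ge1$,
$$g_k=(-t/Z,\,1),\qquad d_k=(Z,0).$$
No restart occurs. Conditions (4.1) and (4.2) hold with $e=(1,0)$, $b=(0,1)$ and $\Theta=t/Z=4/\omega$.

**NLCGr.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $e=(0,1)$, $Z=\kappa/2$ and $t=2\sigma$. For $\zeta\in[0,1/Z]$, define $\beta$, $R$ and $\vartheta\in[\frac\pi2,\pi]$ by
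$$\beta=1+\zeta/Z,\qquad R=\sqrt{1-\zeta^2},\qquad R^2(1-\cos\vartheta)=\beta.$$
For $k\ge k_0$, put
$$g_k=\big(R\,\mathrm e^{\mathrm ik\vartheta},\ \zeta\big),\qquad d_k=\left(\frac{-R\,\mathrm e^{\mathrm ik\vartheta}}{1-\beta\,\mathrm e^{-\mathrm i\vartheta}},\ Z\right).$$
Then $\|g_k\|=1$, the PRP+ formula returns $\beta$, and $d_{k+1}=-g_{k+1}+\beta d_k$. Since $|1-\beta\,\mathrm e^{-\mathrm i\vartheta}|\ge1$, we have $\|d_k\|^2\le Z^2+1<\kappa^2$. Moreover,
$$-g_k^Td_k=R^2\operatorname{Re}\frac1{1-\beta\,\mathrm e^{-\mathrm i\vartheta}}-\zeta Z.$$
The right-hand side is continuous in $\zeta$, equals $\frac12$ at $\zeta=0$, and is negative at $\zeta=1/Z$. Choose $\zeta$ so that it equals $t$. Then no restart occurs, and (4.2) holds with $b=0$ and $\Theta=1$. Thus $\xi=4/\omega$.

We construct the earlier terms backwards. Write $d_{k_0}=-tg_{k_0}+Yu$, where $u\perp g_{k_0}$ is a unit vector. Then $Y>7$ and $e^Tu\ge Z/\sqrt{Z^2+1}>0.99$. For $k=k_0,\dots,2$, set
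$$g_{k-1}=-g_k,\qquad d_{k-1}=\tfrac12(d_k+g_k).$$
This is consistent with the PRP+ value $\beta_k=2$. We obtain
$$d_k=-t_kg_k+Y_ku,\qquad t_{k-1}=\tfrac12(1-t_k),\qquad Y_{k-1}=\tfrac12Y_k.$$
Hence $t_k\in[\frac14,\frac12]$ for $1\le k<k_0$, and no restart occurs. The number $Y$ does not depend on $k_0$, so we may choose $k_0=O(\log\kappa)$ with $Y_1\in[1,2)$.

Finally, let $v=d_1+g_1$ and set
$$\beta_1=\|v\|^2-g_1^Tv=Y_1^2-t_1(1-t_1)\in[\tfrac34,Y_1^2],\qquad g_0=-v/\beta_1.$$
Then $g_1^T(g_1-g_0)/\|g_0\|^2=\beta_1$ and $d_1=-g_1+\beta_1d_0$, as required. Also $\frac12\le\|g_0\|\le3$. Since $e^Tu>0.99$ and $|e^Tg_k|=\zeta\le\frac18$ for $k\ge1$, condition (4.1) holds.

**LBFGSr.** Let $u=(1,1)/\sqrt2$, $v=(1,-1)/\sqrt2$, $\Lambda=\kappa^2/4$ and $k_0=3$. Take $g_0=(-1,0)$ and $g_1=(0,-1)$. The pair $s_0=(1,0)$, $y_0=(1,-1)$ is stored. The next direction is $d_1=\gamma(1,1)$ with $\gamma\in\{\frac12,1\}$, and it does not trigger a restart.

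Take $g_2=g_1+d_1/\Lambda$, so that the pair $(d_1,d_1/\Lambda)$ is stored. The first update has $Vv=0$ and the second has $V=vv^T$. Hence, for any initial scaling,
$$H_2=\Lambda uu^T+\tfrac12vv^T.$$
We have $0.9\le\|g_2\|\le1$ and $-u^Tg_2\ge0.68$. Thus $\|H_2g_2\|\ge0.68\Lambda\ge\kappa$, a restart occurs, and $d_2=-g_2$.

For $k\ge3$, take $g_k=2v-(4/\kappa)u$. Then $s_2^Ty_2=\|g_2\|^2-g_2^Tg_3<0$, and $y_k=0$ for $k\ge3$, so no further pair is stored. The direction is $d_k=\kappa u-v$, with $g_k^Td_k=-6$, and it does not trigger a restart. Conditions (4.1) and (4.2) hold with
$$e=u,\qquad Z=\kappa,\qquad t=6,\qquad b=2v+(2/\kappa)u,\qquad\Theta=6/\kappa.\qquad∎$$

**Remark 4.1.** The term $\epsilon_g$ in the floor of NLCGr is also necessary. If $\|\nabla\phi(x_0)\|=\epsilon_g$, then $g_0=0$ is admissible and the method cannot move. This completes the table of Section 1.

**Remark 4.2.** The NLCGr script never restarts, so it is unchanged if $\sigma$ is decreased or $\kappa$ is increased. Take $\kappa=16$ and let $\sigma\to0$ in its construction. This shows that the non-restarted PRP+ baseline of [3] has no iteration bound in terms of $L$, $\Delta$ and $\epsilon$, and has no finite noise floor for any $\epsilon_f>0$.

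### 4.3 Results in the strongly convex setting

The LBFGSr script above stores a pair of very small curvature, which strong convexity rules out. We now show that a sequence of stored pairs has the same effect at a fixed condition number. Throughout this subsection,
$$\tau\le10^{-4},\qquad0\le\sigma\le\tau^2/512,\qquad2\le\kappa\le\infty,\qquad2\le m\le\infty,$$
and we put
$$\theta=\frac1{100},\qquad c=\frac{\tau}{\sqrt{1-\tau^2}},\qquad\mu=\frac{\tau^2}{16},\qquad L=\frac{2\cdot10^6}{\tau^2}.$$

We use the interpolation theorem of Taylor, Hendrickx and Glineur [14]. For finitely many triples $(x_i,g_i,f_i)$, let $D_{ij}=f_i-f_j-g_j^T(x_i-x_j)$. For $0\le\tilde\mu<\tilde L$, the theorem states that the triples are interpolated by a $\tilde\mu$-strongly convex function with $\tilde L$-Lipschitz gradient if and only if, for all $i,j$,
$$2\left(1-\frac{\tilde\mu}{\tilde L}\right)D_{ij}\ge\frac{\|g_i-g_j\|^2}{\tilde L}+\tilde\mu\|x_i-x_j\|^2-\frac{2\tilde\mu}{\tilde L}(g_i-g_j)^T(x_i-x_j).$$
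Since $(g_i-g_j)^T(x_i-x_j)=D_{ij}+D_{ji}$, a sufficient condition for $\tilde\mu\le\tilde L/2$ is
$$D_{ij}\ge\tilde\mu\|x_i-x_j\|^2+\|g_i-g_j\|^2/\tilde L\quad\text{for all }i,j.\tag{4.3}$$

Write $\mathbb R^3=P\oplus\mathbb Rz$ with $z=(0,0,1)$. We define matrices $M_j$ on the plane $P$, with eigenvalues $h_j\le\Lambda_j$, starting from $M_0=I$. Let $e_j$ be a unit eigenvector of $M_{j-1}$ for $h_{j-1}$, and let $n_j\in P$ be a unit vector with $e_j^Tn_j=c$. Let $M_j$ be the BFGS update of $M_{j-1}$ with the pair $(s,y)=(e_j,cn_j)$. By (2.3),
$$M_j=c^{-2}e_je_j^T+(\det M_j)\,u_ju_j^T,\qquad\det M_j=c^{-2}\Lambda_{j-1},\tag{4.4}$$
where $u_j\in P$ is the unit vector with $u_j\perp n_j$ and $u_j^Te_j>0$. Since $n_j^TM_jn_j=1$ and $\operatorname{tr}M_j\le2\det M_j$, we obtain
$$\tfrac12\le h_j\le1,\qquad c^{-2}\le\Lambda_j/\Lambda_{j-1}\le2c^{-2}.\tag{4.5}$$

**Lemma 4.3.** *Suppose that $1\le N\le m-1$, $\Lambda_N\le\kappa^2/\tau^2$, $\epsilon_g\ge4\theta^{N+1}\Lambda_N^{-1/2}$ and $0<\epsilon_f\le\theta^{2N}/24$. Then there are a $\mu$-strongly convex function on $\mathbb R^3$, with $L$-Lipschitz gradient and $\Delta\le1$, and admissible estimates, such that every line search of LBFGSr terminates and $\|\nabla\phi(x_k)\|\ge\theta^N/2$ for all $k$.*

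**Proof.** *Step 1: change of variables.* Let $a\in(\tau/16,\tau/8]$ be a power of two. For $v\in P$ and $r\in\mathbb R$, define
$$S(v+rz)=v+a(r+\theta e_1^Tv)z,\qquad\text{so that}\qquad S^{-T}(v+rz)=v-\theta re_1+(r/a)z.$$
We construct $\psi$ and set $\phi=\psi\circ S^{-1}$. Tildes denote the transformed quantities $\tilde x=S^{-1}x$, $\tilde g=S^Tg$ and $\tilde H=S^{-1}HS^{-T}$. The BFGS update has the same form in these variables, and $s^Ty=\tilde s^T\tilde y$. The skipping test behaves as follows.

- **(i)** If $\tilde s,\tilde y\in P$ make an angle with cosine $c$, the pair is stored. Indeed, $y=\tilde y$ and $\|s\|\le\sqrt{1+\tau^2}\,\|\tilde s\|$.
- **(ii)** If the component of $\tilde s$ in $P$ has norm at least $\|\tilde s\|/2$, and $|z^T\tilde y|\ge\|\tilde y\|/2$, the pair is skipped. Indeed, $s^Ty\le4a\|s\|\|y\|$ and $4a<\tau$.

We will arrange that the stored pairs are multiples of $(z,z),(e_1,cn_1),\dots,(e_N,cn_N)$ in the transformed variables. The first of them gives $\tilde H=\gamma I_P\oplus1$ with $\gamma\in[a^2/2,1]$. Each later one has $s^Ty=\|y\|^2$, so $\gamma=1$ and $\tilde H=M_j\oplus1$. No pair is discarded, because $N+1\le m$.

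*Step 2: the data.* There are stages $j=0,\dots,N$. We describe each stage relative to its end point $O$, placed at the origin with value $0$. Stage $j$ is then scaled by $\theta^j$ in points and gradients, and by $\theta^{2j}$ in values. It is translated so that it starts at the end point and end value of stage $j-1$.

Stage $0$ consists of the starting point $X$ and a rejected trial point $W_0$. Stage $j\ge1$ consists of iterates $A,B,C$ and a trial point $W$. In the table, $e=e_j$ and $n=n_j$. We put $h=\gamma$ for $j=1$ and $h=h_{j-1}$ otherwise.

| Point | Position | Gradient | Value |
|---|---|---|---|
| $X$ | $z$ | $\theta e_1+z$ | $2/3$ |
| $W_0$ | $-z$ | $-2z$ | $1$ |
| $A$ | $e+z+\ell v+he$ | $e$ | $\frac23(1+\ell)+h-\frac12h^2c^2$ |
| $B$ | $e+z+\ell v$ | $e-hcn$ | $\frac23(1+\ell)$ |
| $C$ | $e+z$ | $cn+z$ | $2/3$ |
| $W$ | $e+z-\ell v$ | $3z-2e$ | $2/3+\ell$ |

The quantities $v$ and $\ell$ are determined by the transformed direction at $B$. This direction is $-M_j(e-hcn)$ without a restart, and $-S^{-1}(e-hcn)$ with one. In the first case, (4.4) shows that it is a negative combination of $e$ and $u_j$. In both cases it equals $-\varrho v$, where
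$$e^Tv=1,\qquad\|v-e\|\le0.011,\qquad\varrho>\tfrac12.$$
We let $\ell=2^{-i}\varrho\in(\frac12,1]$, with an integer $i\ge0$.

Let $\bar x$ be the end point of stage $N$. Let $u$ be a unit eigenvector of $M_N$ for $\Lambda=\Lambda_N$, and put $G=\theta^{N+1}$. At $\bar x$ we prescribe the gradient
$$g^*=G(z-\Lambda^{-1/2}u).$$
We add the point $\bar x-g^*$, with gradient $0$ and value $\frac12\|g^*\|^2$ below that of $\bar x$.

*Step 3: interpolation.* We verify (4.3) with $\tilde\mu=c^2/4$ and $\tilde L=10^3$. It holds for the last two points, where $D_{ij}=\frac12\|g^*\|^2$. It also holds for $A$ and $B$ of the same stage, where $D_{AB}=D_{BA}=\frac12h^2c^2$.

For the other pairs, we work in the units of the earlier stage and temporarily give $O$ the gradient $0$. In stage $0$, every $D_{ij}$ among $X,W_0,O$ is at least $\frac13$. In a later stage, substituting $c=0$ and $v=e$ gives the following values of $D_{ij}$.

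| | $i=A$ | $i=B$ | $i=C$ | $i=W$ | $i=O$ |
|---|---|---|---|---|---|
| $j=A$ or $B$ | – | – | $\ell/3$ | $7\ell/3$ | $(1+\ell)/3$ |
| $j=C$ | $2\ell/3+h$ | $2\ell/3$ | – | $\ell$ | $1/3$ |
| $j=W$ | $11\ell/3+3h$ | $11\ell/3$ | $\ell$ | – | $1/3+\ell$ |

Gradients and distances within a stage are at most $4$. Restoring $c$ and $v$ therefore changes these entries by less than $0.09$, and those of the last column by less than $0.05$. So all entries exceed $0.07$, and those of the last column exceed $0.28$.

Every point after the current stage lies within $4\theta$ of $O$, has gradient norm at most $4\theta$, and has value at most $3\theta^2$ in modulus. For such a point $l$ and a point $i$ of the current stage, whose value is at least $\frac23$,
$$D_{li}\ge0.28-3\theta^2-16\theta>0.11,\qquad D_{il}\ge\tfrac23-3\theta^2-17\theta>0.4.$$
All differences of positions and of gradients have norm at most $5$, so the right-hand side of (4.3) is below $0.03$. Hence $\psi$ exists. Since $\|S\|\le2$ and $\|S^{-1}\|\le2/a$, the function $\phi$ has the stated constants $\mu$ and $L$. Also $\Delta\le\frac23+3\theta^2<1$.

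*Step 4: the algorithm follows the data.* We supply exact gradients until $\bar x$ is reached.

At $X$ we have $g_0=z/a$ and $\tilde d_0=-z/a^2$. The step size $a^2$ leads to the first point of stage $1$. The resulting pair has $\tilde s=\tilde y=-z$. It is stored, since $s=-az$ and $y=\theta e_1-z/a$, and it gives $s^Ty/\|y\|^2\in[a^2/2,1]$.

The transformed direction is $-he$ at $A$. At $C$ it is $-(e+z)$, because $M_j(cn)=e$. At both points $g^Td\le-\frac12a^2\|g\|^2<-\sigma\|g\|^2$ and $\|d\|<2\|g\|$, so there is no restart. Unit steps lead from $A$ to $B$ and from $C$ to $O$. The step size $2^{-i}$ leads from $B$ to $C$.

Each of these steps lowers $\psi$ by more than $\frac12|\tilde g^T\tilde s|$, so it passes (2.1). Doubling the step from $X$ or from $B$ leads to $W_0$ or $W$, and raises $\psi$ by at least $\theta^{2N}/6\ge4\epsilon_f$. By convexity, longer steps raise it at least as much. All these longer steps are rejected, whatever the function errors are.

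The pair from $A$ to $B$ is a multiple of $(e,cn)$ and is stored, by (i). The pairs from $B$ to $C$ and from $C$ to $O$ are skipped, by (ii). This remains true for the last pair with the estimate chosen next.

*Step 5: the stall.* From $\bar x$ on, we supply the constant estimate $\tilde g=G(z+\Lambda^{-1/2}u)$. Its error at $\bar x$ in the original variables is $2G\Lambda^{-1/2}\le\epsilon_g/2$. No further pair is stored, and $\tilde d=-G(z+\Lambda^{1/2}u)$. We have
$$g^Td=-2G^2\le-a^2\|g\|^2,\qquad\|d\|\le4a\Lambda^{1/2}\|g\|<\kappa\|g\|,$$
so there is no restart. Moreover $(g^*)^T\tilde d=0$. By convexity, $\phi$ is nondecreasing along the ray from $S\bar x$ in the direction $d$.

Let $\alpha$ be a small power of two. Put $f=\phi-\epsilon_f$ on the segment from $S\bar x$ to $S\bar x+\frac43\alpha d$, and $f=\phi+\epsilon_f$ elsewhere. We claim that the successive step sizes are $\alpha,\alpha/4,\alpha/16,\dots$. At each iteration, a larger trial step leaves the segment and raises $f$ by at least $2\epsilon_f$, so it is rejected. The claimed step stays on the segment and passes (2.1) for small $\alpha$, because $\epsilon_f>0$.

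For small $\alpha$, the gradient error is at most $\epsilon_g$ on the whole segment, and there $\|\nabla\phi\|\ge G/(2a)\ge\theta^N$. The earlier iterates have gradient norms at least $0.99\,\theta^N$. ∎

**Theorem 4.2.** *Under the standing assumptions of this subsection, let $\epsilon_g>0$ and $0<\epsilon_f\le\epsilon_g^2$. Each statement below holds for some $\mu$-strongly convex function on $\mathbb R^3$ with $L$-Lipschitz gradient and some admissible estimates.*

*(a) If $m$ or $\kappa$ is finite, every iterate of LBFGSr satisfies*
$$\|\nabla\phi(x_k)\|\ge\min\left\{\kappa,\ (\tau^{-2}-1)^{(m-1)/2}\right\}\epsilon_g.$$

*(b) If $m=\kappa=\infty$ and $\epsilon_g\le10^{-3}$, then $\Delta\le1$ and every iterate satisfies*
$$\|\nabla\phi(x_k)\|\ge\frac{\epsilon_g^{\,\varpi}}{200},\qquad\varpi=\frac{\log100}{\log(99/\tau)}<0.34.$$

**Proof.** (a) Let $N\le m-1$ be the largest index with $\Lambda_N\le\kappa^2/\tau^2$. By (4.5), $N\ge1$ and $\Lambda_N\ge\min\{c^{-2(m-1)},\kappa^2/2\}$. By scale invariance we may assume that $\epsilon_g=4\theta^{N+1}\Lambda_N^{-1/2}$. Lemma 4.3 then gives gradient norms at least $12\Lambda_N^{1/2}\epsilon_g$. It remains to note that $c^{-2}=\tau^{-2}-1$.

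(b) Let $N\ge1$ be the least index with $4\theta^{N+1}c^N\le\epsilon_g$. Minimality, or $\epsilon_g\le10^{-3}$ if $N=1$, gives $\epsilon_g^2\le\theta^{2N}/24$ and $(\theta c)^{N-1}\ge\epsilon_g$. Since $\Lambda_N\ge c^{-2N}$, Lemma 4.3 applies. Finally, $\theta c\le\tau/99$ gives $\theta^{N-1}\ge\epsilon_g^{\,\varpi}$. ∎

**Remark 4.3.** For finite $m$, part (a) matches Theorem 3.2(b) up to a factor $Cm(1-\tau^2)^{-m/2}$. In part (b), the exponent $\varpi$ tends to zero with $\tau$. With $\sigma>0$ and $\kappa<\infty$, the same BFGS method has a floor linear in $\epsilon_g$, by Lemma 3.2. Restarting therefore changes the order of the attainable accuracy even on strongly convex problems.

These examples have a condition number of order $\tau^{-4}$ and use function errors of size exactly $\epsilon_f$. The restriction on $\sigma$ includes the non-restarted baseline of [3], but not the restarted settings tested there. Theorem 4.1 covers those settings when $p=1$.

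## 5 Conclusion

For the scale-invariant restart test, the dependence of the bounds of [3] on $\kappa/\sigma$ cannot be improved for arbitrary directions. It can be improved for both instances studied there, and we have found the exact orders in $\sigma$ and $\kappa$ on nonconvex problems. When its line searches terminate, PRP+ has a noise floor in which the restart parameters multiply only the function error term. L-BFGS needs no descent parameter, but it amplifies both kinds of error by the length parameter.

The gradient errors in our examples are adversarial, so these results do not conflict with the good performance of L-BFGS under random noise reported in [3]. We have not determined the sharp dependence on $L$, $m$ and $\tau$ in the nonconvex L-BFGS bounds, and we have not treated restart exponents $p\ne1$.
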